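\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Price of Threshold Policies in Unicast Patching of Clustered Malware Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field model of clustered malware epidemics with a charge for each patch transmission, single-threshold policies are known to be optimal when the chance of healing an infective node does not depend on who sends the patch. We determine what threshold policies lose without this condition. We assume a non-negative aggregate cost and concave patching costs, and treat both non-replicative and replicative patching. If the healing efficacies of dispatchers serving a common type differ by a factor of at most $\kappa$, the worst-case ratio to the optimum, over all networks, is exactly $\kappa$. It remains $\kappa$ for any fixed number of thresholds per type. If nodes receive at most $n$ patch contacts on average, then $\Theta(\log n)$ thresholds are necessary and sufficient to guarantee any fixed ratio strictly between $1$ and $\kappa$. When dispatchers may be unable to heal ($\kappa=\infty$), a fixed number $k$ of thresholds has worst-case ratio $\Theta(n^{1/k})$, except that one threshold in non-replicative patching has ratio $\Theta(n/\log n)$. For $\kappa=\infty$, the number of thresholds needed for a ratio $\rho>1$ is asymptotic to $\ln n/\ln\lambda$, where $(\lambda-1)/\ln\lambda=\rho$. The lower bound for this constant uses a non-linear damage function; all the others hold with linear costs.
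\end{abstract}

\section{Introduction}
Security patches stop a worm by immunizing vulnerable nodes and healing infected ones, but they compete with ordinary traffic for bandwidth and energy. Optimal control has produced a simple rule for this trade-off when patching costs are concave: transmit at full rate from the outset, and then stop for good. The rule was established for homogeneous networks in~\cite{dispatch,evolution}. Eshghi, Khouzani, Sarkar and Venkatesh~\cite{eshghi} extended it to networks of arbitrarily many interacting types, each type having its own stopping time.

The main results of~\cite{eshghi} concern \emph{broadcast} costs, which do not depend on the number of recipients. They allow the efficacy $\pi_{ij}$ with which a dispatcher of type $i$ heals an infective of type $j$ to be arbitrary. For \emph{unicast} costs, where each transmission to an unpatched node is charged, the rule is obtained in~\cite[\S V]{eshghi} only under the condition $\pi_{ij}=\pi_j$. This excludes, for example, a network in which some dispatchers carry a removal tool while others carry only the fix for the vulnerability. A dispatcher of the second kind pays again and again to contact infectives that it cannot heal. It might do better to pause until they have been cleaned, although its patch is needed elsewhere. We ask how much is lost by never pausing, and how many pauses are needed to recover the loss.

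Related work concentrates on conditions under which simple policies are exactly optimal. Moschen and Aronna~\cite{moschen} prove bang-bang structure for metapopulation vaccination with linear costs. Penn and Donnelly~\cite{penn} and Almeida, Ducasse and Paparelli~\cite{almeida} use comparison arguments to show that vaccines should be given as early as possible. Park, Jang and Kim~\cite{park} give a single-switch criterion for time-optimal vaccination, and numerical examples outside it in which an interruption saves a few percent. For general control systems, Caponigro et al.~\cite{caponigro} study how well controls of bounded variation approximate a given problem. We know of no earlier worst-case ratio for threshold policies in unicast patching with dispatcher-dependent efficacies.

We give matching upper and lower bounds in terms of two parameters (\S\ref{sec:model}). The \emph{disparity} $\kappa$ is the largest ratio of two efficacies on a common target type. The \emph{contact number} $n$ bounds the mean number of patch contacts that a node can receive. We first show how to round any control to a policy with $k$ thresholds per type, without increasing any infection level at any time (\S\ref{sec:upper}). With concave patching costs, one threshold loses at most a factor $\kappa$, and $k$ thresholds lose $O(n^{1/k})$. We then show that the factor $\kappa$ is exact, and that guaranteeing any smaller factor above $1$ takes $\Theta(\log n)$ thresholds (\S\ref{sec:finite}). In particular, the condition of~\cite{eshghi} cannot be replaced by any bound $\kappa>1$. For $\kappa=\infty$ we find the order of the loss for each fixed $k$, and its exact limit when $k$ is proportional to $\log n$ (\S\ref{sec:infinite}). The lower bounds are worst-case statements: they use fast local outbreaks and heavy damage weights.

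The proofs do not use the maximum principle. Our comparison theorem is in the spirit of~\cite{penn,almeida} and uses a coupling like Sellke's~\cite{sellke}. Rounding to a geometric grid, with or without a random shift, is a standard device in online algorithms~\cite{doubling}. The work lies in controlling the transmissions that early patching wastes, and in building networks that force this waste.

\section{System Model and Objective Formulation}\label{sec:model}
We recall the dynamics of~\cite{eshghi} (\S\ref{sub:dyn}), define the price of a class of policies (\S\ref{sub:obj}), and state the comparison theorem on which our guarantees rest (\S\ref{sub:key}).

\subsection{Dynamics of non-replicative and replicative patching}\label{sub:dyn}
There are $M$ types. The susceptible, infective and recovered fractions of type $j$ are $S_j$, $I_j$ and $R_j$; they sum to one and start at $S_j^0,I_j^0,R_j^0$. We write $Z_j=S_j+I_j$ for the unpatched fraction. The fraction of dispatchers in type $i$ is $D_i=R_i^0$ in \emph{non-replicative} patching and $D_i=R_i(t)$ in \emph{replicative} patching. A control is a measurable map $\bu:[0,T]\to[0,1]^M$, and
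\begin{equation}\label{dyn}
\dot S_j=-S_j\sum_i\beta_{ij}I_i-S_j\sum_i\bar\beta_{ij}D_iu_i,\qquad
\dot I_j=S_j\sum_i\beta_{ij}I_i-I_j\sum_i\pi_{ij}\bar\beta_{ij}D_iu_i .
\end{equation}
Here $\beta_{ij}\ge0$ and $\bar\beta_{ij}\ge 0$ are the contact rates of the malware and the patch, and $\pi_{ij}\in[0,1]$. Statements apply to both kinds of patching unless we say otherwise.

\subsection{The optimality objective}\label{sub:obj}
The aggregate cost is the sum of damage, broadcast and unicast terms, as in~\cite[\S V]{eshghi}:
\begin{equation}\label{cost}
J(\bu)=\int_0^T\Big(f(\bI)+L(\mathbf 1)-L(\bR)+\sum_iD_ih_i(u_i)+\sum_{i,j}D_i\bar\beta_{ij}Z_j\,p(u_i)\Big)dt .
\end{equation}
The functions $f$ and $L$ are continuously differentiable and non-decreasing in each coordinate, with $f(\mathbf 0)=0$. The functions $h_i$ and $p$ are concave, non-decreasing and zero at zero. We have added the constant $L(\mathbf 1)$ to the integrand of~\cite{eshghi}. It does not affect the minimizers, and it makes $J\geq0$, so that ratios of costs are meaningful.

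A \emph{network} is a choice of all these data. Its \emph{disparity} and its \emph{contact number} are, respectively,
\[
\max\{\pi_{ij}/\pi_{lj}:\ \bar\beta_{ij}>0,\ \bar\beta_{lj}>0\}\qquad\text{and}\qquad T\max_j\sum_i\bar\beta_{ij},
\]
with $0/0=1$ and $x/0=\infty$ for $x>0$. The condition $\pi_{ij}=\pi_j$ gives disparity one.

A control is \emph{$k$-phase} if, for each $i$, the horizon can be cut into at most $k$ intervals on each of which $u_i$ is non-increasing. It is \emph{$k$-threshold} if it also takes only the values $0$ and $1$. Each type then transmits in at most $k$ \emph{bursts}. The $1$-threshold controls are the single-threshold policies of~\cite{eshghi}. The larger class of $1$-phase controls includes static policies and the gradually decreasing policies that arise there for convex costs.

\underline{\textbf{Problem Statement}:} For $\kappa\in[1,\infty]$ and $n\ge2$, determine the \emph{price}
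\[
P_k(\kappa,n)=\sup\ \frac{\inf\{J(\bu):\bu\text{ is $k$-threshold}\}}{\inf_{\bu}J(\bu)},
\]
where the supremum is over networks with disparity at most $\kappa$, contact number at most $n$, and $\inf J>0$. Determine also $K_\rho(\kappa,n)=\min\{k:P_k(\kappa,n)\le\rho\}$, the number of thresholds needed to guarantee the ratio $\rho$.

Note that $P_k(\kappa,n)$ is non-increasing in $k$ and non-decreasing in $n$.

\subsection{Key observations}\label{sub:key}
The \emph{effort} of type $i$ is $V_i(t)=\int_0^tD_iu_i$. Put
\[
A_j=\sum_i\bar\beta_{ij}V_i,\qquad W_j=\sum_i\pi_{ij}\bar\beta_{ij}V_i,\qquad B_j=A_j-W_j,\qquad \Phi_j(t)=\sum_i\beta_{ij}\int_0^tI_i .
\]
Thus $A_j$ counts the patch contacts per node of type $j$, and $W_j$ counts those that would heal. For both kinds of patching, \eqref{dyn} reads
\begin{equation}\label{dyn2}
\dot S_j=-(\dot\Phi_j+\dot A_j)S_j,\qquad \dot I_j=\dot\Phi_jS_j-\dot W_jI_j .
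\end{equation}
Call $\bV$ a \emph{profile} if each $V_i$ is non-decreasing, $1$-Lipschitz and zero at $t=0$. Any profile determines a state through \eqref{dyn2}, whether or not it comes from a control. Inequalities between profiles or states are meant for all coordinates and all times. A tilde marks quantities belonging to a second profile $\tilde\bV$. The following theorem is proved in the appendix.

\begin{Theorem}\label{thm:comp}
For each profile $\bV$ there are random times $\zeta_j\in[0,T]$ such that
\begin{equation}\label{rep}
Z_j(t)=Z_j(0)\,\E\exp\big(-W_j(t)-B_j(t\wedge\zeta_j)\big).
\end{equation}
If $\tilde\bV\ge\bV$, then $\tilde\bI\le\bI$ and $\tilde\bZ\le\bZ$, and the times can be coupled so that $\tilde\zeta_j\ge\zeta_j$.
\end{Theorem}

Let $U_j=\int_0^TZ_j\,dA_j$, the number of charged transmissions per node of type $j$. Concavity gives $h_i(x)\ge h_i(1)x$ and $p(x)\ge p(1)x$ on $[0,1]$. Hence
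\begin{equation}\label{lin}
J(\bu)\ge\int_0^T\big(f(\bI)+L(\mathbf 1)-L(\bR)\big)dt+\sum_ih_i(1)V_i(T)+p(1)\sum_jU_j,
\end{equation}
with equality for $\{0,1\}$-valued controls. If effort is moved earlier and its total is kept fixed, the first term does not increase and the second is unchanged. Only the $U_j$ can grow.

\section{Guarantees for Threshold Policies}\label{sec:upper}
\subsection{Rounding a control}
We divide the total effort of each type into $k$ instalments. As soon as the original control would begin an instalment, the new control delivers it at full rate. The next lemma shows that this can be done consistently, even when the number of dispatchers depends on the control. Its proof is deferred to \S\ref{sub:round}.

\begin{Lemma}\label{lem:round}
Let $\bu$ have effort $\bV$, and for each $i$ fix levels $0=\ell_{i,0}\le\dots\le\ell_{i,k}=V_i(T)$. There is a $k$-threshold control $\tilde\bu$ such that, for every $i$ and $t$, some $r\in\{1,\dots,k\}$ satisfies
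\begin{equation}\label{sand}
\ell_{i,r-1}\le V_i(t)\le\tilde V_i(t)\le\ell_{i,r}.
\end{equation}
In particular, $\tilde\bV\ge\bV$ and $\tilde\bV(T)=\bV(T)$.
\end{Lemma}

\subsection{Cost of the rounded control}
For $\lambda>1$ let $\psi(\lambda)=(\lambda-1)/\ln\lambda$. This is a continuous increasing bijection of $(1,\infty)$ onto itself.

\begin{Theorem}\label{thm:upper}
Consider a network with disparity at most $\kappa$ and contact number at most $n$, a control $\bu$, and $k\geq1$. Let $\rho$ be any one of
\begin{enumerate}
\item[(a)] $\kappa$, if it is finite;
\item[(b)] $3(1+n)^{1/k}-2$;
\item[(c)] $\psi(\lambda)+2n\lambda^{2-k}$, for any $\lambda>1$, if $k\ge2$;
\item[(d)] $2n/\ln n$, if patching is non-replicative.
\end{enumerate}
Then some $k$-threshold control $\tilde\bu$ has $\tilde\bI\le\bI$, $\tilde\bR\ge\bR$ and $J(\tilde\bu)\le\rho J(\bu)$. Hence $P_k(\kappa,n)\le\rho$.
\end{Theorem}

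Intuitively, (a) holds because the worst dispatcher needs on average only $\kappa$ times as many attempts to heal a node as the best one. Bounds (b) and (c) hold because finer instalments keep the new effort close to the old.

\begin{IEEEproof}
In each case $\tilde\bu$ comes from Lemma~\ref{lem:round}. By Theorem~\ref{thm:comp} and \eqref{lin}, it suffices to show that $\sum_j\tilde U_j\le\rho\sum_jU_j$. We fix a target type $j$, drop its index, and write $\Lambda=A(T)=\tilde A(T)$. We may assume $0<\Lambda\le n$. Since $Z\ge Z(0)e^{-A}$ by \eqref{rep},
\begin{equation}\label{Ulow}
U\ge Z(0)(1-e^{-\Lambda})\ge Z(0)\Lambda/(2n).
\end{equation}

(a) Take any levels. Integrating \eqref{rep} against $dA$ gives
\begin{equation}\label{Urep}
U=Z(0)\,\E\Big[1-e^{-A(\zeta)}+e^{-A(\zeta)}\int_\zeta^Te^{-(W(t)-W(\zeta))}\,dA(t)\Big],
\end{equation}
and likewise for $\tilde U$. For $c\in[0,1]$ and $x\in[0,\Lambda]$ define
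\[
g_c(x)=1-e^{-x}+e^{-x}\int_0^{\Lambda-x}e^{-cy}\,dy .
\]
This function is non-increasing, since $g_c'(x)=-(1-c)e^{-x}\int_0^{\Lambda-x}e^{-cy}dy$. Let $a$ and $b$ be the least and greatest $\pi_{ij}$ among the types $i$ with $\bar\beta_{ij}>0$. Then $a\,dA\le dW\le b\,dA$, and the same holds with tildes. Since $\tilde A(\tilde\zeta)\ge A(\zeta)$, \eqref{Urep} yields
\begin{equation}\label{gab}
\tilde U\le Z(0)\,\E g_a(\tilde A(\tilde\zeta))\le Z(0)\,\E g_a(A(\zeta)),\qquad U\ge Z(0)\,\E g_b(A(\zeta)).
\end{equation}
If $a=b$ we are done. Otherwise $a>0$, and $1-e^{-az}\le1-e^{-bz}$ for $z\geq 0$ gives $g_a\le(b/a)g_b\le\kappa g_b$.

(b) Let $\lambda=(1+n)^{1/k}$ and $\ell_{i,r}=V_i(T)(\lambda^r-1)/n$. Then $\ell_{i,r}=\lambda\ell_{i,r-1}+(\lambda-1)V_i(T)/n$, so \eqref{sand} gives $\tilde A\le\lambda A+(\lambda-1)\Lambda/n$. Let $\nu$ be the measure $-dZ+Z(T)\delta_T$ on $[0,T]$. It is non-negative and has mass $Z(0)$. Integration by parts and $\tilde Z\le Z$ give
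\begin{equation}\label{parts}
U=\int A\,d\nu,\qquad \tilde U\le\int_0^TZ\,d\tilde A=\int\tilde A\,d\nu .
\end{equation}
Therefore $\tilde U\le\lambda U+(\lambda-1)Z(0)\Lambda/n\le(3\lambda-2)U$, by \eqref{Ulow}.

(c) Let $\xi$ be uniform on $[0,1)$, and take $\ell_{i,r}=V_i(T)\lambda^{r+1-k-\xi}$ for $1\le r<k$. Let $Y_i(t)$ be the least point of the grid $\{V_i(T)\lambda^{m-\xi}:m\in\mathbb Z\}$ that exceeds $V_i(t)$, with $Y_i(t)=0$ if $V_i(t)=0$. Considering $r=1$ and $r\ge2$ in \eqref{sand} separately, we get
\[
\tilde V_i(t)\le\lambda^{2-k}V_i(T)+Y_i(t).
\]
When $V_i(t)>0$, the quantity $\log_\lambda(Y_i(t)/V_i(t))$ is uniform on $(0,1]$. Thus $\E Y_i(t)=\psi(\lambda)V_i(t)$. Substituting in \eqref{parts} bounds $\tilde U$ by a function of $\xi$ with mean $\psi(\lambda)U+\lambda^{2-k}Z(0)\Lambda$, which is at most $\rho U$ by \eqref{Ulow}. Sum over $j$, and choose a value of $\xi$ at which the summed bound is at most its mean.

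(d) It suffices to take $k=1$, in which case $\tilde V_i(t)=\min\{R_i^0t,V_i(T)\}$. Let $\omega=W(T)\le\Lambda$. By \eqref{Urep}, $U\ge e^{-\omega}Z(0)\E g_0(A(\zeta))$. The first part of \eqref{gab} also holds with $0$ in place of $a$, so $\tilde U\le e^{\omega}U$. If $\omega\le\frac12\ln n$, this gives $\tilde U\le\sqrt n\,U\le\rho U$. Otherwise we use the concavity of $\tilde W$, which gives $\tilde W(t)\ge\omega t/T$. Since $d\tilde A\le(n/T)dt$, \eqref{rep} and \eqref{Ulow} give
\[
\tilde U\le Z(0)\int_0^Te^{-\tilde W}d\tilde A\le Z(0)\frac n\omega(1-e^{-\omega})\le\frac n\omega U\le\rho U .
\]
\end{IEEEproof}

On single-threshold controls, $J$ is a continuous function of the stopping times, which range over the compact set $[0,T]^M$. Part (a) therefore has the following consequence. The corresponding results in~\cite{eshghi} assume that an optimum exists and, for replicative patching, that $p$ is linear.

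\begin{Corollary}
If the disparity is one, then \eqref{cost} has a minimizer that is a single-threshold control.
\end{Corollary}

\subsection{Proof of Lemma~\ref{lem:round}}\label{sub:round}
\begin{IEEEproof}
Choose $0=t_{i,0}\le\dots\le t_{i,k}=T$ with $V_i(t_{i,r})=\ell_{i,r}$. The profiles $\bX\ge\bV$ form a complete lattice under pointwise suprema and infima. For such a profile, let $D_i[\bX]$ be $R_i^0$ in the non-replicative case, and the function $R_i$ determined by \eqref{dyn2} in the replicative case. By Theorem~\ref{thm:comp}, $D_i[\bX]$ is non-decreasing in $\bX$. Define
\[
(\mathcal T\bX)_i(t)=\min\Big\{\ell_{i,r},\ \ell_{i,r-1}+\int_{t_{i,r-1}}^tD_i[\bX]\Big\},\qquad t_{i,r-1}\le t\le t_{i,r}.
\]
Since $D_i[\bX]\ge D_i[\bV]\ge\dot V_i$, we have $V_i\le(\mathcal T\bX)_i\le\ell_{i,r}$ on this interval. In particular $(\mathcal T\bX)_i(t_{i,r})=\ell_{i,r}$, so the pieces join continuously. Hence $\mathcal T$ is a monotone map of the lattice into itself. Every such map has a fixed point~\cite{tarski}; call it $\tilde\bV$.

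On $[t_{i,r-1},t_{i,r})$, set $\tilde u_i=1$ while $\tilde V_i<\ell_{i,r}$, and $\tilde u_i=0$ afterwards. This control is $k$-threshold, and $\tilde V_i(t)=\int_0^tD_i[\tilde\bV]\tilde u_i$. The state determined by $\tilde\bV$ thus solves \eqref{dyn} with control $\tilde\bu$. By uniqueness, $\tilde\bV$ is the effort of $\tilde\bu$, and \eqref{sand} holds.
\end{IEEEproof}

\section{The Exact Price of a Given Disparity}\label{sec:finite}
\subsection{Traps and deadlines}\label{sub:blocks}
In all our examples $p(x)=x$ and $h_i=L=0$. Contact rates and damage terms that are not mentioned are zero. There are two distinguished types with $R^0=1$: the \emph{clock}, with effort $C(t)\le t$, and the \emph{worker}, with effort $V(t)$. With one exception in \S\ref{sub:fixed}, only types with $R^0=1$ transmit patches, so replicative and non-replicative patching coincide.

A \emph{trap} is a type with $I^0=1$. It is contacted by a \emph{sender} at rate $b$ with efficacy $1/\kappa$, and by a \emph{cleaner} at rate $w$ with efficacy $1$. If their efforts are $X$ and $Y$, its infective fraction is $I=e^{-bX/\kappa-wY}$. Its cost $U=\int I\,(b\,dX+w\,dY)$ therefore satisfies, for every $t$,
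\begin{equation}\label{trap}
e^{-wY(t)}\varphi_\kappa(bX(t))\ \le\ U\ \le\ 1+b\int_0^Te^{-wY}dX .
\end{equation}
Here $\varphi_\kappa(x)=\kappa(1-e^{-x/\kappa})$; for $\kappa=\infty$ we read $1/\kappa=0$ and $\varphi_\infty(x)=x$.

Traps punish a worker that transmits early. The next lemma, proved in \S\ref{sub:dead}, adds local outbreaks that punish a worker that transmits late. With $N$ deadlines and only $k$ phases, the worker must then start early for most of the deadlines.

\begin{Lemma}\label{lem:dead}
Fix $Q\ge192$, integers $N\ge k$, and times $\theta_r=Q^r$. Let $0<a_1\le\dots\le a_N$ with $a_r\le\theta_r$. Suppose that a network with horizon $T=12\theta_N$, a clock and a worker has the following properties.
\begin{enumerate}
\item[(i)] Some control $\hat\bu$ of cost at most $\hat J$ keeps the clock always on, and the worker on exactly during the intervals $[\theta_r,\theta_r+a_r]$, $1\le r\le N$.
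\item[(ii)] A control costs at least $J_0$ whenever at least $N-k+1$ indices $r$ satisfy
\begin{equation}\label{early}
V(t)\ge\frac{a_r\,t}{72\,\theta_r}\qquad\text{for all }t\in[24\theta_r/Q,\,12\theta_r].
\end{equation}
\end{enumerate}
Then for every $\epsilon>0$ one can add $N$ types so that every $k$-phase control costs at least $J_0/\hat J-\epsilon$ times the optimum, which is positive. Each new type has linear damage, transmits no patches, and receives patches at total rate at most $4/a_1$, all with efficacy $1$.
\end{Lemma}

\begin{Remark}
The examples violate some non-degeneracy conventions of~\cite{eshghi}, such as $R_i^0<1$, connectivity and strictly increasing costs. These can be restored by an arbitrarily small perturbation of the initial state, rates and costs. If each new patch contact is given an efficacy already present on its target, the disparity is unchanged. By Gronwall's inequality, $J$ changes by an arbitrarily small amount, uniformly over controls. The theorems below therefore also hold under those conventions.
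\end{Remark}

\subsection{The price and the number of thresholds}
\begin{Theorem}\label{thm:kappa}
Let $\kappa\in[1,\infty]$. For every fixed $k$,
\[
\lim_{n\to\infty}P_k(\kappa,n)=\kappa .
\]
Moreover, $K_\rho(\kappa,n)=1$ if $\rho\ge\kappa$, and $K_\rho(\kappa,n)=\Theta(\log n)$ if $1<\rho<\kappa$, with constants depending on $\rho$ and $\kappa$. The lower bounds hold for networks with linear costs and two transmitting types, even if all $k$-phase controls are allowed.
\end{Theorem}

Thus a bounded number of restarts does not improve the worst case over all networks, and neither does the use of intermediate rates. In particular, for every $\kappa>1$, no bound on the number of phases suffices for exact optimality.

\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:upper}(a) and (b). For the lower bounds we use Lemma~\ref{lem:dead} with $a_r=\theta_r$. Let $\sigma\in[1,Q]$. For each $r\le N$, create a trap whose sender is the worker, at rate $\sigma/\theta_r$, and whose cleaner is the clock, at rate $(\ln Q)/\theta_r$.

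Under $\hat\bu$ we have $V(\theta_r)\le2\theta_r/Q$. By \eqref{trap}, trap $r$ then costs at most
\[
1+\frac{2\sigma}Q+\frac\sigma{\theta_r}\int_{\theta_r}^\infty Q^{-t/\theta_r}dt\le1+\frac{3\sigma}Q .
\]
Next let $\eta\in(0,1]$ satisfy $Q/\ln Q\ge24/\eta$, and suppose that \eqref{early} holds for $r$. Applying \eqref{trap} at $t=\eta\theta_r/\ln Q$ shows that trap $r$ costs at least $e^{-\eta}\varphi_\kappa(\eta\sigma/(72\ln Q))$. Every type, including those added by the lemma, has total patch contact rate less than $2$. Hence
\begin{equation}\label{main}
P_k(\kappa,24Q^N)\ \ge\ \Big(1-\frac{k-1}N\Big)\,\frac{e^{-\eta}\,\varphi_\kappa\big(\eta\sigma/(72\ln Q)\big)}{1+3\sigma/Q},
\end{equation}
and this bound holds against all $k$-phase controls.

Fix $\rho<\kappa$. Choose $\eta$ so that $e^{-\eta}\kappa>\rho$, and put $\sigma=\sqrt Q$. As $Q\to\infty$, the last fraction in \eqref{main} tends to $e^{-\eta}\kappa$. So we can fix $Q$ and an integer $m$, depending only on $\rho$ and $\kappa$, such that the right side exceeds $\rho$ whenever $N=mk$. It follows that $P_k(\kappa,n)>\rho$ for all $k$ and $n$ with $n\ge24Q^{mk}$. This proves both lower bounds.
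\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:dead}}\label{sub:dead}
\begin{IEEEproof}
Let $\gamma>1$ be large. For each $r$ add a type with $Z(0)=1/\gamma$ and $I^0/S^0=e^{-2.7\gamma}$. It infects only itself, at rate $\gamma^2/\theta_r$. The worker contacts it at rate $3/a_r$ and the clock at rate $1/(12\theta_r)$, both with efficacy $1$. Its damage rate is $\gamma e^{\gamma/20}I/\theta_r$. The new types do not affect the old ones.

For this type $Z=e^{-A}/\gamma$, where $A=3V/a_r+C/(12\theta_r)$, so its unicast cost is at most $1/\gamma$. Put $y(t)=\theta_r^{-1}\int_0^te^{-A}$. By \eqref{dyn2}, the ratio $x=I/Z$ satisfies $\dot x=\gamma\dot y\,x(1-x)$. Hence $x=(1+e^{-\gamma(y-2.7)})^{-1}$, and the damage equals
\begin{equation}\label{dam}
e^{\gamma/20}\int_0^{y(T)}\frac{dz}{1+e^{-\gamma(z-2.7)}} .
\end{equation}
This is bounded away from zero over all controls, so the optimum is positive.

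Under $\hat\bu$ we have $A(t)\ge3+t/(12\theta_r)$ for $t\ge2\theta_r$. So $y(T)\le2+12e^{-3}<2.6$, and \eqref{dam} is at most $1/\gamma$. The optimum in the enlarged network is therefore at most $\hat J+2N/\gamma$.

Put $d_0=0$ and $d_r=12\theta_r$ for $r\geq1$. If a control has $V(d_r)<a_r/3$, then $A(t)\le1+t/d_r$ on $[0,d_r]$. So $y(T)\ge12e^{-1}(1-e^{-1})>2.79$, and \eqref{dam} is at least $0.04e^{\gamma/20}$.

Now consider a $k$-phase control with $V(d_r)\ge a_r/3$ for all $r$. The worker has at most $k-1$ cut points, so at least $N-k+1$ of the intervals $(d_{r-1},d_r)$ contain none. On such an interval $V$ is concave. For $2d_{r-1}\le t\le d_r$ we get
\[
V(t)\ge\frac{a_r}3\cdot\frac{t-d_{r-1}}{d_r}\ge\frac{a_rt}{72\theta_r},
\]
which implies \eqref{early}. By (ii), the control costs at least $J_0$.

Thus every $k$-phase control costs at least $\min\{J_0,0.04e^{\gamma/20}\}$. Taking $\gamma$ large finishes the proof.
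\end{IEEEproof}

\section{Dispatchers That Cannot Heal}\label{sec:infinite}
We now take $\kappa=\infty$, which allows dispatchers that only immunize. The price is then governed by the contact number.

\subsection{Measuring the worker's effort}
A trap cleaned by the clock empties gradually, and this costs a logarithmic factor in \eqref{main}. To avoid that loss we use a cleaner that must itself wait.

Given times $0<s<s'<s''\le T$ and numbers $b>0$ and $g>1$, a \emph{meter} consists of three new types. The first is a \emph{healer}, with $R^0=1$ and effort $H$. The second is a trap whose sender is the worker, at rate $b$, and whose cleaner is the healer, at rate $w=\ln(1+bT)/(s''-s')$. The third is a trap whose sender is the healer, at rate $g/s''$, and whose cleaner is the clock, at rate $(\ln g)/s'$.

\begin{Lemma}\label{lem:meter}
If the clock is always on and the healer is on exactly during $[s',s'']$, the meter costs at most $bV(s'')+4$. For every control and every $x>0$, it costs at least
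\begin{equation}\label{meter}
\min\Big\{e^{-x}\,bV(s),\ \frac{x\,g^{1-s/s'}}{ws''}\Big\}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Under the stated schedule, \eqref{trap} bounds the costs of the two traps by $1+bV(s'')+bT/(1+bT)$ and $1+g\cdot g^{-1}$. Now take any control, and use the lower bound in \eqref{trap} at time $s$. If $wH(s)\le x$, the first trap costs at least $e^{-x}bV(s)$. Otherwise the second costs at least $g^{-s/s'}(g/s'')(x/w)$.
\end{IEEEproof}

\subsection{A fixed number of thresholds}\label{sub:fixed}
\begin{Theorem}\label{thm:fixed}
For fixed $k$, as $n\to\infty$,
\[
P_k(\infty,n)=\begin{cases}\Theta(n/\log n)&\text{if $k=1$ and patching is non-replicative,}\\ \Theta(n^{1/k})&\text{otherwise.}\end{cases}
\]
The constants may depend on $k$. The lower bounds hold for networks with linear costs, even if all $k$-phase controls are allowed.
\end{Theorem}

The exception has a simple cause. With one threshold and a fixed pool of dispatchers, healing is fastest at the start. With replication, or with a second threshold, healing can be concentrated later, after the transmissions have been wasted.

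\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:upper}(b) and (d). For non-replicative patching with $k=1$, the lower bound is \eqref{main} with $N=\eta=1$ and $\sigma=Q=n/24$. In the remaining cases we use Lemma~\ref{lem:dead} with $Q=192$, $N=k$ and $a_r=\theta_r\mu^{r-k}$, where $\mu$ is large. For this $Q$, \eqref{early} implies
\begin{equation}\label{576}
V(\theta_r/8)\ge a_r/576 .
\end{equation}

\emph{Case $k\ge2$.} For each $r\le k$, create a meter with
\[
(s,s',s'')=(\theta_r/8,\ \theta_r/2,\ \theta_r),\qquad b=\mu/a_r,\qquad g=\mu^2 .
\]
Let $\hat\bu$ run the healers as in Lemma~\ref{lem:meter}. It has $V(\theta_r)\le2a_r/(Q\mu)$, so we may take $\hat J=5k$.

Suppose that \eqref{576} holds for some $r$, and take $x=1$ in \eqref{meter}. The first term is at least $\mu/(576e)$. The second is $\mu^{3/2}/(2\ln(1+bT))$, which exceeds $\mu$ for large $\mu$. So we may take $J_0=\mu/(576e)$. All patch contact rates are $O(\mu^k+\mu^2)=O(\mu^k)$, and $T$ depends only on $k$. The contact number is therefore $O(\mu^k)$, while $J_0/\hat J=\Omega(\mu)$.

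\emph{Case $k=1$, replicative patching.} Write $\theta=\theta_1=a_1$. Create a type with $R^0=1/\mu$ and $S^0=1-1/\mu$, which patches itself at rate $2(\ln\mu)/\theta$. Let $u$ be its control and $H$ its effort. Then
\[
\dot R=\frac{2\ln\mu}{\theta}R(1-R)u,\qquad \dot H=Ru,
\]
and the unicast cost of patching this type is at most $1$. Make it the cleaner, at rate $w=4(\ln\mu)/\theta$, of a trap whose sender is the worker, at rate $\mu/\theta$.

If $u\equiv1$, then $R\ge1/2$ from time $\theta/2$ on, so $wH(\theta)\ge\ln\mu$. By \eqref{trap}, we may take $\hat J=3$. Under any control, $R(t)\le\mu^{-1+2t/\theta}$, so $wH(\theta/8)\le\frac12\mu^{-3/4}\ln\mu\le1$. By \eqref{trap} and \eqref{576}, we may take $J_0=\mu/(576e)$. The contact number is $O(\mu)$.

In both cases, choosing $\mu$ to be a small constant times $n^{1/k}$ gives the result.
\end{IEEEproof}

\subsection{Logarithmically many thresholds}
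When $k$ is of order $\log n$, the randomly shifted grid of Theorem~\ref{thm:upper}(c) is asymptotically best possible. The next lower bound differs from the earlier ones in two respects: it uses a non-linear damage function $f$, and it concerns $k$-threshold controls only.

\begin{Theorem}\label{thm:const}
If $n\to\infty$ and $n^{1/k}\to\lambda\in(1,\infty)$, then $P_k(\infty,n)\to(\lambda-1)/\ln\lambda$. Consequently, for each $\rho>1$,
\[
K_\rho(\infty,n)=(1+o(1))\frac{\ln n}{\ln\lambda_\rho},\qquad\text{where }\ \frac{\lambda_\rho-1}{\ln\lambda_\rho}=\rho,\quad \lambda_\rho>1 .
\]
\end{Theorem}

\begin{IEEEproof}
The second statement follows from the first, because $P_k$ is monotone in $k$ and $\psi$ is strictly increasing. Applying Theorem~\ref{thm:upper}(c) with any $\lambda'>\lambda$, and then letting $\lambda'\downarrow\lambda$, gives $\limsup P_k\le\psi(\lambda)$. It remains to prove the lower bound.

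\emph{The network.} Fix $\epsilon\in(0,1/2)$. Implied constants may depend on $\epsilon$ and $\lambda$, and $n$ is large. Let $T=1$, $x=1/\ln n$, and
\[
N=\Big\lfloor\frac{(1-2\epsilon)\ln n}\epsilon\Big\rfloor,\qquad \tau(y)=e^{-\epsilon(N+1-y)/2},\qquad v_r=n^{-\epsilon}e^{-\epsilon(N-r)}\quad(1\le r\le N).
\]
Then $\tau(r)\ge n^{-1/2}$, $v_r\ge n^{-1+\epsilon}$ and $v_r=O(n^{-\epsilon}\tau(r))$, uniformly in $r$. Put $s_r=\tau(r+\frac13)$. For each $r$, create a meter with
\[
(s,s',s'')=\big(s_r,\ \tau(r+\tfrac23),\ \tau(r+1)\big),\qquad b=\frac{\ln n}{v_r},\qquad g=n^{1/4}.
\]

We add two more types. Type $\mathsf a$ has $S^0=I^0=1/2$, infects itself at rate $1$ and is never patched, so $I_{\mathsf a}(t)=1/(1+e^{-t})$. Type $\mathsf b$ has $I^0=1$ and is contacted by the worker at rate $1$ with efficacy $1$, so $I_{\mathsf b}=e^{-V}$. Let $y_r$ be the value of $I_{\mathsf a}$ at time $\tau(r+\frac16)$, and set
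\[
f(\bI)=\Gamma\sum_{r=1}^N(I_{\mathsf a}-y_r)_+^2\,(I_{\mathsf b}-e^{-v_r})_+^2 ,
\]
with $\Gamma$ to be chosen. This function is continuously differentiable and non-decreasing. All patch contact rates are $O(n^{1-\epsilon}\ln n+n^{3/4})$, and each type has at most two senders. So the contact number is at most $n$.

\emph{A good control.} Keep the clock on, and run the healers as in Lemma~\ref{lem:meter}. At each time $\tau(r)$, let the worker start a burst that raises its effort to $v_r$. This burst ends before $\tau(r+\frac16)$, so $f$ vanishes along the trajectory. The cost is at most
\[
\hat J=N(\ln n+4)+1=O(\ln^2n).
\]

\emph{Threshold controls.} If $V(s_r)<(1-x)v_r$ for some $r$, then the damage on $[\tau(r+\frac16),s_r]$ is at least $c\Gamma$, where $c>0$ depends on neither the control nor $\Gamma$. Choose $\Gamma$ so that $c\Gamma>\psi(\lambda)\hat J$. The optimum is then positive, since every control pays either this damage or the cost of contacting type $\mathsf b$.

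We need only consider $k$-threshold controls with $J(\bu)\le\psi(\lambda)\hat J$. For these, $z_r=V(s_r)/v_r\ge1-x$ for every $r$. In each meter $s/s'=e^{-\epsilon/6}$ and $ws''=O(\ln n)$. The second term of \eqref{meter} therefore grows like a positive power of $n$, and exceeds $J(\bu)$. Hence
\begin{equation}\label{sumz}
J(\bu)\ge e^{-x}\ln n\sum_{r=1}^Nz_r .
\end{equation}
This gives $z_r=O(\ln n)$, and so $V(s_{r+1})=O(v_{r+1}\ln n)<s_{r+1}-s_r$. Thus no burst of the worker covers a whole interval $[s_r,s_{r+1}]$.

Put $s_0=0$, and mark the index $r\geq1$ if a burst of the worker starts in $[s_{r-1},s_r)$. Index $1$ is marked, and at most $k$ indices are. They divide $\{1,\dots,N\}$ into at most $k$ blocks, each beginning at a marked index.

Consider a block $\{r,\dots,r+m\}$ with $m\ge1$. No burst starts in $[s_r,s_{r+m})$, and every earlier burst ends before $s_{r+1}$. Therefore
\[
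V(s_{r+1})=\dots=V(s_{r+m})\ge(1-x)v_{r+m}.
\]
So the block contributes at least $(1-x)(e^{\epsilon m}-1)/(e^\epsilon-1)$ to $\sum_r z_r$. This bound also holds when $m=0$. The numbers $m$ sum to at least $N-k$. Padding their list with zeros to length $k$ and applying Jensen's inequality, we obtain
\[
\sum_{r=1}^Nz_r\ge(1-x)\,k\,\frac{e^{\epsilon(N-k)/k}-1}{e^\epsilon-1}.
\]
Now $\epsilon N/k\to(1-2\epsilon)\ln\lambda$ and $\hat J\sim N\ln n$. Together with \eqref{sumz}, this gives
\[
\liminf P_k(\infty,n)\ge\min\Big\{\psi(\lambda),\ \frac\epsilon{e^\epsilon-1}\cdot\frac{e^{-\epsilon}\lambda^{1-2\epsilon}-1}{(1-2\epsilon)\ln\lambda}\Big\}.
\]
The right side tends to $\psi(\lambda)$ as $\epsilon\downarrow0$.
\end{IEEEproof}

\section{Numerical Illustration}
The waste behind these results is visible at moderate rates. Take $T=1$ and a fully infected type, healed by the clock at rate $10$ and contacted by a non-healing worker at rate $100$. Suppose that the worker must be active for half of the horizon to serve other types. If it works during the first half, the infected type receives $(1-e^{-10})+10(1-e^{-5})\approx10.93$ charged transmissions per node. If it works during the second half, the figure is $(1-e^{-10})+10(e^{-5}-e^{-10})\approx1.07$.

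The constants in Theorem~\ref{thm:const} are small. As $n\to\infty$, about $0.80\ln n$ thresholds per type guarantee twice the optimal cost, and about $5.3\ln n$ guarantee a cost within $10\%$ of the optimum.

\section{Conclusion and Future Work}
With unicast charges and concave patching costs, the worst-case price of the single-threshold rule equals the disparity in healing efficacies. The rule is therefore nearly optimal when dispatchers heal about equally well. Any better guarantee above $1$ takes a number of thresholds logarithmic in the contact number, and that many suffice. For unrestricted disparity we found the order of the price for each fixed number of thresholds, and the leading constant in the logarithmic regime. We have not determined this constant for finite disparity or for linear damage. Strictly convex patching costs are also left for future work.

\appendices
\section{Proof of Theorem~\ref{thm:comp}}
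\begin{IEEEproof}
A type with $Z_j(0)=0$ remains fully recovered, so assume $Z_j(0)>0$. Let $\xi_j$ be uniform on $(0,1)$, and define
\[
\chi_j=\inf\{t\in[0,T]:S_j^0e^{-\Phi_j(t)}\le\xi_jZ_j(0)\},\qquad\inf\emptyset=\infty .
\]
Then $\Pr(\chi_j>t)=S_j^0e^{-\Phi_j(t)}/Z_j(0)$, and $\chi_j$ is non-increasing in $\Phi_j$. Solving the linear equations \eqref{dyn2} with $\Phi_j$ given, we find
\begin{align}
S_j(t)&=S_j^0e^{-\Phi_j(t)-A_j(t)}=Z_j(0)\,\E\big[e^{-W_j(t)-B_j(t)}\mathbf 1_{\{\chi_j>t\}}\big],\notag\\
I_j(t)&=e^{-W_j(t)}\Big(I_j^0+S_j^0\int_0^te^{-B_j}\,d(1-e^{-\Phi_j})\Big)=Z_j(0)\,\E\big[e^{-W_j(t)-B_j(\chi_j)}\mathbf 1_{\{\chi_j\le t\}}\big].\label{Irep}
\end{align}
Their sum is \eqref{rep}, with $\zeta_j=\chi_j\wedge T$.

Since $\Phi$ is a function of $\bI$, the right side of \eqref{Irep} defines a map $\Psi_{\bV}$ on non-negative continuous functions $\bI$. Both $W_j$ and $B_j$ are non-negative combinations of the $V_i$. The expectation in \eqref{Irep} therefore shows that $\Psi_{\bV}(\bI)$ is non-decreasing in $\bI$ and non-increasing in $\bV$.

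Integration by parts rewrites the integral in \eqref{Irep} as
\[
e^{-B_j(t)}(1-e^{-\Phi_j(t)})+\int_0^t(1-e^{-\Phi_j})e^{-B_j}\,dB_j .
\]
When $\Phi_j$ is replaced by $\Phi_j'$, this changes by at most $\sup_{s\le t}|\Phi_j(s)-\Phi_j'(s)|$. Hence, for a constant $c$ depending only on the rates $\beta_{ij}$,
\[
\|\Psi_{\bV}(\bI)(t)-\Psi_{\bV}(\bI')(t)\|_\infty\le c\int_0^t\|\bI(s)-\bI'(s)\|_\infty\,ds .
\]
So the Picard iterates $\Psi_{\bV}^m(\mathbf 0)$ converge uniformly to the unique fixed point, which is the infective part of the solution of \eqref{dyn2}.

If $\tilde\bV\ge\bV$, induction gives $\Psi_{\tilde\bV}^m(\mathbf 0)\le\Psi_{\bV}^m(\mathbf 0)$ for all $m$, and so $\tilde\bI\le\bI$. Thus $\tilde\Phi_j\le\Phi_j$, and using the same $\xi_j$ for both profiles gives $\tilde\zeta_j\ge\zeta_j$. Finally, $\tilde W_j\ge W_j$ and $\tilde B_j(t\wedge\tilde\zeta_j)\ge B_j(t\wedge\zeta_j)$, so \eqref{rep} gives $\tilde Z_j\le Z_j$.
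\end{IEEEproof}
\end{document}
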